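\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Ent}{{\rm Ent}}

\begin{document}

\title{Optimal Carrier Sensing under Rayleigh Fading:\\ Dense CSMA Networks as Log Gases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fading can hide any transmitter from any other, whatever the sensing range. We study the resulting tradeoff between hidden and exposed nodes in dense saturated CSMA networks on the line and in the plane, with pairwise sensing, Rayleigh fading, path-loss exponent $\alpha$ and perfect capture. As the activation rate $\sigma$ grows, every fixed sensing range loses all throughput. The optimal range in dimension $d$ is of order $(\ln\sigma)^{1/d}$, and a positive fraction of the transmissions still collide. At this range the active nodes become a log gas at inverse temperature $\alpha$, in the sense that every rescaled limit point minimizes the log-gas free energy. The limit is the ${\rm Sine}_\alpha$ process on the line, for every $\alpha>0$, and the Ginibre process in the plane, for $\alpha=2$. In these cases we obtain the exact limit of the optimal throughput.
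\end{abstract}

\section{Introduction}

Under carrier sense multiple-access (CSMA), a node listens before it transmits and holds back if it hears another transmitter. The decision can be wrong in two ways. A \emph{hidden} node goes unheard and causes a collision \cite{ToKl75}, while an \emph{exposed} node is silenced although it would do no harm. The sensing range trades one error against the other, and the designer would like to know which range gives the highest throughput.

Van de Ven, Janssen and van Leeuwaarden \cite{VJL} answered this question for a line of nodes, keeping the full interaction between nodes as in the Markov model of Boorstyn and Kershenbaum \cite{BoKe80}. Once the activation rate $\sigma$ passes a threshold, their optimal range stops depending on $\sigma$ and excludes every collision. Their nodes always hear a transmitter that lies within range. A radio signal fades, however, so that even a close neighbor is occasionally missed. A node that makes very many attempts will find these occasions.

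Fading in the sensing channel is a standard feature of stochastic-geometry models of CSMA \cite{NBK07,BB09,EH12}. These studies describe the active nodes by a Mat\'ern-type thinning of a Poisson process, and usually approximate the interference by that of another Poisson process. A second line of work represents the repulsion between transmitters by the Ginibre process of random matrix theory \cite{MS14,TL14,DZH15}. That process is chosen because it is repulsive and tractable. As far as we know, it has not been derived from the dynamics of an access protocol.

In this paper we add Rayleigh fading to the dense version of the model in \cite{VJL}, in dimension $d\in\{1,2\}$, and analyze its true stationary distribution as $\sigma\to\infty$. We prove that the optimal sensing range grows like $(\ln \sigma)^{1/d}$ and that collisions persist at the optimum. We also describe what the network looks like. It is a \emph{log gas}, whose inverse temperature is the path-loss exponent $\alpha$. On the line the active nodes converge to the ${\rm Sine}_\alpha$ process. Thus $\alpha=2$ and $\alpha=4$ give the bulk eigenvalue statistics of the Gaussian unitary and symplectic ensembles. In the plane with $\alpha=2$ they converge to the Ginibre process. For other exponents in the plane we show that all limit points minimize the free energy of the Coulomb gas, but not that the limit is unique. The results hold uniformly in the size of the network.

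The closest mathematical work is by G\"otze and Venker \cite{GV14} and Venker \cite{Ve13}. They showed that particles on the line that repel like $|x-y|^\alpha$ at short distances have the local statistics of a log gas. Their interaction is an analytic perturbation of the logarithm, and they need a sufficiently convex confining potential. Our system has no confinement, may be arbitrarily large compared with the interaction range, and may be planar. We therefore use a variational approach in the spirit of Lebl\'e and Serfaty \cite{LS17}. We express the energy through the spectral measure (cf.~\cite{HL24}), so that a dominated convergence argument can replace their screening construction. Other approximations of long-range gases by short-range ones are surveyed in \cite{Le22}. Uniqueness of the free-energy minimizer was proved on the line by Erbar, Huesmann and Lebl\'e \cite{EHL21}, and in a range of temperatures in the plane by Boursier and Lebl\'e \cite{BL26}. We claim no novelty for uniqueness, but include short proofs in our formulation of the cases that we use.

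Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} presents the results. Section~\ref{sec:free} connects the network to the free energy of the log gas. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:proofs} contains the longer proofs.

\section{Model description}\label{sec:model}

Fix $d\in\{1,2\}$ and $\alpha>0$. The network occupies the torus $T_L=\R^d/L\Z^d$. It is dense and saturated: activation attempts form a Poisson process with rate $\sigma$ per unit of time and volume. Transmission times are exponential with unit mean. The state is the finite set $\omega\subset T_L$ of active nodes. We also regard $\omega$ as a counting measure and write $N=\omega(T_L)$.

An attempting node receives from an active node at distance $r$ a power proportional to $Fr^{-\alpha}$. The fading variables $F$ are exponential with unit mean, and independent for all attempts and all active nodes. The attempt is blocked if $Fr^{-\alpha}>\beta^{-\alpha}$ for at least one active node. We call $\beta$ the \emph{sensing range}. An active node at distance $r$ is therefore missed with probability $1-{\rm e}^{-(r/\beta)^\alpha}$, and the sharp range of \cite{VJL} corresponds to $\alpha=\infty$. Define
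\begin{equation}\label{eq:phi}
\phi(x)=-\ln\big(1-{\rm e}^{-|x|^\alpha}\big),\qquad
I=\int_{\R^d}\phi(x)\,\dd x=b_d\,\Gamma(1+d/\alpha)\,\zeta(1+d/\alpha),
\end{equation}
with $b_1=2$ and $b_2=\pi$. Let $\phi_\beta(x)=\phi(x/\beta)$ and $\phi_0=0$. For a function $f$ on $\R^d$ we write $f^L(x)=\sum_{j\in\Z^d}f(x+Lj)$. We let nodes sense all periodic images. An attempt at $x$ then leads to a transmission with probability ${\rm e}^{-V(x)}$, where $V(x)=\sum_{y\in\omega}\phi_\beta^L(x-y)$.

A node at $x$ transmits to a receiver at $x+me$, where $m\ge0$ is fixed and $e$ is a uniformly chosen unit vector. As in \cite{BoKe80,VJL} we assume perfect capture, so that success is decided when the transmission starts. Each other active node at distance $r$ from the receiver independently causes a collision with probability $h(r)$. Throughout we assume that
\begin{equation}\label{eq:h}
h\text{ is nonincreasing},\qquad \int_{\R^d}h(|x|)\,\dd x<\infty,\qquad h(r_0)>0\text{ for some }r_0>m .
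\end{equation}
An interference range $\eta>m$ corresponds to $h=1_{[0,\eta]}$. Requiring a signal-to-interference ratio of at least $\tau$, with cumulative interference and Rayleigh fading, corresponds to $h(r)=(1+r^\alpha/(\tau m^\alpha))^{-1}$. This choice satisfies \eqref{eq:h} when $m>0$ and $\alpha>d$.

The throughput $\theta_L(\beta,\sigma)$ is the mean number of successful transmissions per unit of time and volume. Let $\Pi$ denote the Poisson process of unit intensity, on the region that is clear from the context.

\begin{proposition}\label{pro:model}
The stationary distribution is
\begin{equation}\label{eq:pi}
\pi_L(\dd\omega)=Z^{-1}\sigma^{N}\exp\Big(-\sum_{\{x,y\}\subset\omega}\phi^L_\beta(x-y)\Big)\Pi(\dd\omega),
\end{equation}
and, with differences $y-x$ taken in $[-L/2,L/2)^d$,
\begin{equation}\label{eq:theta}
\theta_L(\beta,\sigma)=L^{-d}\,\E\sum_{x\in\omega}\ \prod_{y\in\omega\setminus x}\big(1-h(|y-x-me|)\big).
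\end{equation}
\end{proposition}

\begin{proof}
By Mecke's formula for $\Pi$, the law \eqref{eq:pi} satisfies
\begin{equation}\label{eq:gnz}
\E\sum_{x\in\omega}f(x,\omega\setminus x)=\sigma\int_{T_L}\E\big[f(x,\omega){\rm e}^{-V(x)}\big]\dd x\qquad\text{for all }f\ge0 .
\end{equation}
This is detailed balance. If $f$ is the success probability, the right-hand side is the rate at which successful transmissions start, which gives \eqref{eq:theta}.
\end{proof}

By dominated convergence $\theta_L$ is continuous in $\beta$. We let $\beta^*$ be any maximizer over $[0,L]$.

\section{Main results}\label{sec:main}

We first define the free energy of the log gas. Let $\hat f(k)=\int f(x){\rm e}^{-{\rm i}k\cdot x}\dd x$. Away from the origin, the Fourier transform of $-\ln|x|$ is $\hat g(k)=d\pi|k|^{-d}$. We use Ewald's decomposition into a short-range and a long-range part:
\begin{equation}\label{eq:ewald}
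u(x)=\frac12\int_1^\infty {\rm e}^{-t|x|^2}\frac{\dd t}{t},\qquad
v(k)=\hat g(k)-\hat u(k)=\frac12\int_0^1\Big(\frac{\pi}{t}\Big)^{d/2}{\rm e}^{-|k|^2/(4t)}\frac{\dd t}{t}.
\end{equation}
The function $u$ is positive and $u(x)+\ln|x|$ extends continuously to $0$. Moreover $0\le\hat u\le\hat g$ and $0<v(k)\le\hat g(k){\rm e}^{-|k|^2/4}$, with $v\sim\hat g$ at the origin and $v(0)=\infty$.

Let $\Box=[0,1)^d$, and let $P$ be a stationary point process on $\R^d$ with $\E\,\omega(\Box)^2<\infty$. Write $\nu=\omega-\dd x$. The spectral measure $S_P$ is defined by $\E|\int f\dd\nu|^2=\int|\hat f|^2\dd S_P$, for Schwartz functions and for bounded functions of compact support \cite{DVJ}. Since we center at intensity one, $S_P(\{0\})$ is the limit of $\E(\omega(\Lambda)/|\Lambda|-1)^2$ over growing cubes $\Lambda$. With $H$ denoting relative entropy, set
\[
\Ent(P)=\sup_{\ell>0}\ell^{-d}H\big(P|_{[0,\ell)^d}\,\big|\,\Pi\big),\qquad
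U(P)=\frac12\,\E\sum_{x\in\omega\cap\Box}\ \sum_{y\in\omega\setminus x}u(x-y).
\]
The \emph{free energy of the log gas at inverse temperature $\alpha$} is
\begin{equation}\label{eq:F}
\F(P)=\Ent(P)+\alpha U(P)+\frac\alpha2\int v\,\dd S_P .
\end{equation}
All three terms are nonnegative. If $\F(P)<\infty$, then $S_P(\{0\})=0$, so $P$ has intensity one and almost surely infinitely many points. Proposition~\ref{pro:gamma} and Section~\ref{sec:unique} show that $\F$ is the large-volume limit of the free energy of the periodic log gas.

For $d=1$, let $P_\alpha$ be the ${\rm Sine}_\alpha$ process \cite{VV09,KS09} with intensity one. For $d=2$, let $P_2$ be the Ginibre process with intensity one, which is determinantal with kernel $\exp(\pi z\bar z'-\frac\pi2|z|^2-\frac\pi2|z'|^2)$. Convergence of point processes means weak convergence for the vague topology.

\begin{theorem}\label{thm:limit}
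Consider any sequence of parameters with $L\ge\beta$ and $\sigma\beta^d\to\infty$, and let
\begin{equation}\label{eq:rho}
\rho=\frac{\ln(\sigma\beta^d)}{I\beta^d}.
\end{equation}
Then $\E N/L^d\sim\rho$. Extend the active nodes periodically to $\R^d$ and dilate them by $\rho^{1/d}$.\\
(i) The resulting point processes are tight, and every limit point minimizes $\F$.\\
(ii) If $d=1$, they converge to ${\rm Sine}_\alpha$. If $d=2$ and $\alpha=2$, they converge to the Ginibre process.
\end{theorem}

The mechanism is as follows. Active nodes accumulate until the probability $\exp(-\rho I\beta^d)$ of missing all of them balances the large number of attempts. This gives \eqref{eq:rho}, and it places on the order of $\ln(\sigma\beta^d)$ active nodes within one sensing range. Neighbors are then at distances $r\ll\beta$, where the probability of a miss is about $(r/\beta)^\alpha$. This is the Boltzmann factor of a log gas.

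We now turn to the optimal sensing range. For a minimizer $P$ of $\F$ and $\rho>0$, define
\begin{equation}\label{eq:Theta}
\Theta_P(\rho)=\rho\,\E_P\sum_{x\in\omega\cap\Box}\ \prod_{y\in\omega\setminus x}\big(1-h(|\rho^{-1/d}(y-x)-me|)\big).
\end{equation}

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:h}, and let $\sigma\to\infty$ with $L^d/\ln\sigma\to\infty$.\\
(i) If $\beta\le L$ and $\beta^d/\ln\sigma$ tends to $0$ or to $\infty$, then $\theta_L(\beta,\sigma)\to0$.\\
(ii) The ratio $\beta^*/(\ln\sigma)^{1/d}$ and the optimal throughput stay bounded away from $0$ and $\infty$. The fraction of transmissions that collide at $\beta^*$ stays bounded away from $0$.\\
(iii) Suppose that $d=1$ or $\alpha=2$, and write $\Theta=\Theta_{P_\alpha}$. If $\beta^d\sim\ln\sigma/(I\rho_0)$ with $0<\rho_0<\infty$, then $\theta_L(\beta,\sigma)\to\Theta(\rho_0)$. Furthermore,
\[
\theta_L(\beta^*,\sigma)\to\max_{\rho>0}\Theta(\rho),
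\]
and every limit point of $\ln\sigma/(I(\beta^*)^d)$ maximizes $\Theta$.
\end{theorem}

In the limit, the sensing range thus controls only the density of the active nodes. In the cases of part~(iii), the regularity of their pattern is fixed by the path-loss exponent.

\subsection{The limiting throughput}

We make Theorem~\ref{thm:opt}(iii) explicit, starting with the line.

\begin{corollary}\label{cor:line}
Let $d=1$ and $h=1_{[0,\eta]}$ with $\eta>m$. Let $a_-$ and $a_+$ be the gaps on either side of a typical point of ${\rm Sine}_\alpha$. Then
\[
\Theta(\rho)=\rho\,\Prob\big(a_->\rho(\eta-m),\ a_+>\rho(\eta+m)\big)
\]
has a unique maximizer $\rho^*$, and $\beta^*\sim\ln\sigma/(I\rho^*)$.
\end{corollary}

\begin{proof}
The formula follows from \eqref{eq:Theta} and reflection symmetry. The gaps of the circular ensemble have a log-concave density (Section~\ref{sec:unique}). These ensembles converge to ${\rm Sine}_\alpha$ together with their intensities, so their Palm distributions converge too. Log-concavity is preserved by marginals and weak limits, and hence $(a_-,a_+)$ has a log-concave law. The probability above is therefore log-concave in $\rho$, and $\ln\Theta$ is strictly concave where it is finite.
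\end{proof}

\begin{corollary}\label{cor:plane}
Let $d=2$ and $\alpha=2$. Let $\Gamma_j$ have the Gamma distribution with shape $j$ and unit scale, and put $p_j=1-\E\,h(\sqrt{\Gamma_j/(\pi\rho)})$ and $s=\pi\rho m^2$. Then
\begin{equation}\label{eq:gin}
\Theta(\rho)=\rho\sum_{j\ge1}{\rm e}^{-s}\frac{s^{j-1}}{(j-1)!}\prod_{i\ge1,\ i\ne j}p_i .
\end{equation}
For short links ($m=0$) and $h=1_{[0,\eta]}$, the function $t\prod_{j\ge2}\Prob(\Gamma_j>t)$ has a unique maximizer $t^*$, and
\[
\beta^*\sim\frac{\eta}{\pi}\sqrt{\frac{6\ln\sigma}{t^*}},\qquad
\theta_L(\beta^*,\sigma)\to\frac{t^*}{\pi\eta^2}\prod_{j\ge2}\Prob(\Gamma_j>t^*).
\]
\end{corollary}

\begin{proof}
Take the Ginibre process with intensity $\rho$, and give each point $x$ the weight $\prod_{y\ne x}(1-h(|y|))$. By stationarity and isotropy, the weighted intensity at $|x|=m$ is $\Theta(\rho)$. By Kostlan's theorem \cite[Section 4.7]{HKPV}, the set of values $\pi\rho|x|^2$ has the law of $\{\Gamma_1,\Gamma_2,\dots\}$ with independent $\Gamma_j$. This gives \eqref{eq:gin} for almost every $m$, and both sides are continuous in $m$. For the last claim put $t=\pi\rho\eta^2$, and note that Gamma tails are log-concave and that $I=\pi^3/6$.
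\end{proof}

Numerically $t^*\approx1.14$. For short links the optimal range is thus asymptotically $0.73\,\eta\sqrt{\ln\sigma}$, about $41\%$ of the transmissions collide, and the throughput is about $0.67/(\pi\eta^2)$. Without sensing, the best activation rate gives $1/({\rm e}\pi\eta^2)\approx0.37/(\pi\eta^2)$.

\section{Free energy asymptotics}\label{sec:free}

In this section we show that the stationary distribution almost minimizes a finite-volume version of $\F$. Below, $c$ and $C$ are positive constants that may change from line to line. The first step is that $\phi$ is positive definite for every $\alpha$.

\begin{proposition}\label{pro:pot}
We have $\hat\phi(k)=\alpha\hat g(k)A(|k|)$, where, with $\gamma=\min\{1,\alpha\}/2$,
\[
c\min\{1,t^d\}\le A(t)\le C\min\{1,t^d\},\qquad |1-A(t)|\le Ct^{-\gamma}.
\]
\end{proposition}

\begin{proof}
As a function of $r=|x|$, the potential satisfies $-r\phi'(r)/\alpha=r^\alpha/({\rm e}^{r^\alpha}-1)$. This decreases from $1$ to $0$, so it equals $\mu(r,\infty)$ for a probability measure $\mu$. Hence
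\[
\phi(x)=\alpha\int\max\{\ln(s/|x|),0\}\,\mu(\dd s).
\]
The integrand has Fourier transform $\hat g(k)a(s|k|)$, where $a(t)=\frac2\pi\int_0^t\frac{\sin y}{y}\dd y$ for $d=1$ and $a(t)=1-J_0(t)$ for $d=2$. In both cases $a$ is positive on $(0,\infty)$, is of exact order $t^d$ at zero, and satisfies $|1-a(t)|\le C\min\{1,t^{-1/2}\}$. So $a$ obeys the stated bounds. They carry over to $A(t)=\int a(st)\mu(\dd s)$, because $\mu(0,s]=O(s^\alpha)$ and the rapid decay of $\mu(s,\infty)$ give $\int(s^{-\gamma}+s^d)\mu(\dd s)<\infty$.
\end{proof}

Since $u$ is bounded below on bounded sets, every stationary $P$ satisfies
\begin{equation}\label{eq:moment}
\E\,\omega(\Box)^2\le C(1+U(P)),\qquad \sup_k S_P(k+\Box)\le C(1+U(P)).
\end{equation}
The second bound follows from the first by testing $\nu$ against ${\rm e}^{{\rm i}k\cdot x}$ times a fixed bump function.

All laws $Q$ of configurations on $T_L$ will be translation invariant, unless stated otherwise, and we identify them with their periodic extensions. With $\hat\nu(q)=\int_{T_L}{\rm e}^{-{\rm i}q\cdot x}\dd\nu$, we then have
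\begin{equation}\label{eq:torus}
S_Q=\sum_{q\in\frac{2\pi}{L}\Z^d}\frac{\E|\hat\nu(q)|^2}{L^{2d}}\,\delta_q,\qquad
U(Q)=L^{-d}\,\E\Big[\sum_{\{x,y\}\subset\omega}u^L(x-y)+\frac N2\sum_{j\ne0}u(Lj)\Big].
\end{equation}
In particular $S_Q(\{0\})=\E(N/L^d-1)^2$. Along a sequence $L\to\infty$, we call functions $w_L$ on $\frac{2\pi}L\Z^d$ \emph{admissible} if
\begin{equation}\label{eq:adm}
0\le w_L(q)\le\frac{C{\rm e}^{-|q|^2/4}}{(|q|+1/L)^d},\qquad w_L(q_L)\to v(k)\ \text{ whenever } q_L\to k\in\R^d .
\end{equation}
This includes $k=0$, where the limit is infinite. We define
\[
\F_L(Q)=L^{-d}H(Q|\Pi)+\alpha U(Q)+\frac\alpha2\int w_L\,\dd S_Q .
\]

Now dilate the network as in Theorem~\ref{thm:limit}, keeping the names $L$ and $\pi_L$ for the new side length and law. The new sensing range $R=\beta\rho^{1/d}$ and activation rate $z=\sigma/\rho$ satisfy
\begin{equation}\label{eq:scaled}
L\ge R\to\infty,\qquad \ln z=IR^d-d\ln R .
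\end{equation}
Let $v_R(k)=v(k)A(R|k|)$, which extends continuously to $v_R(0)=IR^d/\alpha$. By Proposition~\ref{pro:pot},
\begin{equation}\label{eq:vR}
v_R(k)\le C{\rm e}^{-|k|^2/4}\min\{R^d,|k|^{-d}\},\qquad v_R(k)\ge c\min\{R^d,|k|^{-d}\}\ \text{ for }|k|\le1,
\end{equation}
and $v_R\to v$ locally uniformly away from $0$. Hence the weights $w_L=v_R$ are admissible.

\begin{proposition}\label{pro:compare}
For $w_L=v_R$ there are $\varepsilon_R\to0$ such that $1+\F_L(\pi_L)\le(1+\varepsilon_R)(1+\inf\F_L)$.
\end{proposition}

\begin{proof}
Write $\phi_R=\alpha(u+\psi)$. The function $\psi$ is continuous, and since $L\ge R$,
\begin{equation}\label{eq:psi}
\psi^L(x)=\ln R+O(1)\quad\text{uniformly on bounded sets.}
\end{equation}
Its transform is $\hat\psi=v_R-r_R$, where $r_R(k)=\hat u(k)(1-A(R|k|))$. We have $\hat u(k)\le C(1+|k|)^{-d}$, so Proposition~\ref{pro:pot} and \eqref{eq:vR} give
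\begin{equation}\label{eq:rR}
|r_R(k)|\le\begin{cases}CR^{-d/2}v_R(k),&|k|\le R^{-1/2},\\ CR^{-\gamma/2}(1+|k|)^{-d-\gamma},&|k|> R^{-1/2}.\end{cases}
\end{equation}
In particular the Fourier series of $\psi^L$ converges absolutely, and
\[
\sum_{\{x,y\}\subset\omega}\psi^L(x-y)=\frac1{2L^d}\sum_q\hat\psi(q)|\hat\nu(q)|^2+N\Big(\hat\psi(0)-\frac12\psi^L(0)\Big)-\frac{L^d}2\hat\psi(0).
\]
For $Q$ with $\F_L(Q)<\infty$, it follows from \eqref{eq:pi} and \eqref{eq:torus} that
\begin{equation}\label{eq:relent}
L^{-d}H(Q|\pi_L)=\F_L(Q)-\frac\alpha2\int r_R\,\dd S_Q+\lambda\,\E_Q\Big(\frac N{L^d}-1\Big)+{\rm const},
\end{equation}
where the constant does not depend on $Q$ and
\[
\lambda=\alpha\hat\psi(0)-\frac\alpha2\psi^L(0)-\frac\alpha2\sum_{j\ne0}u(Lj)-\ln z .
\]
As $\alpha\hat\psi(0)=IR^d+O(1)$, equations \eqref{eq:scaled} and \eqref{eq:psi} show that $\lambda=O(\ln R)$. The term with $\lambda$ is therefore at most $|\lambda|S_Q(\{0\})^{1/2}\le CR^{-d/2}(\ln R)\F_L(Q)^{1/2}$ in absolute value. By \eqref{eq:moment} and \eqref{eq:rR}, the term with $r_R$ is at most $CR^{-\gamma/2}(1+\F_L(Q))$ in absolute value. Both are $o(1)(1+\F_L(Q))$, uniformly in $Q$ and $L$. Finally, $\F_L(\pi_L)$ is finite, because $\pi_L$ has density at most $z^N/Z$, and $Q=\pi_L$ minimizes the left-hand side of \eqref{eq:relent}. This proves the claim.
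\end{proof}

The next two results are proved in Section~\ref{sec:proofs}.

\begin{proposition}\label{pro:gamma}
Let $L\to\infty$ and let $w_L$ be admissible.\\
(i) If $\F_L(Q_L)$ is bounded, then $(Q_L)$ is tight and $\E(N/L^d-1)^2\to0$. If moreover $Q_L\to P$, then $\F(P)\le\liminf\F_L(Q_L)$.\\
(ii) Let $\F(P)<\infty$. If $d=2$, suppose that $S_P$ gives no mass to the coordinate axes. Then there are $Q_L\to P$ with $\limsup\F_L(Q_L)\le\F(P)$.\\
(iii) The functional $\F$ is rotation invariant and attains a finite minimum, and $\inf\F_L\to\min\F$.
\end{proposition}

\begin{proposition}\label{pro:unique}
If $d=1$ or $\alpha=2$, then $P_\alpha$ is the only minimizer of $\F$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Propositions~\ref{pro:compare} and \ref{pro:gamma}(iii) give $\F_L(\pi_L)\to\min\F$. Proposition~\ref{pro:gamma}(i) then yields the asymptotic density and part~(i). Part~(ii) follows from Proposition~\ref{pro:unique}.
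\end{proof}

\section{Discussion and outlook}\label{sec:disc}

With a sharp sensing range on the line, aggressive nodes are best served by excluding all collisions \cite{VJL}. Theorem~\ref{thm:opt} shows that in dense networks this conclusion does not survive Rayleigh fading, however large the path-loss exponent. Theorem~\ref{thm:limit} gives a derivation of the Ginibre model for free-space propagation. It also indicates that for other exponents the natural model is the Coulomb gas at inverse temperature~$\alpha$.

\subsection{Finite versus infinite networks}

Theorem~\ref{thm:limit} needs only that the network is at least one sensing range wide, and neither theorem bounds $L$ from above. They therefore also cover the case in which $L\to\infty$ first. The small parameter is $1/R$, and $R^d$ grows only logarithmically in $\sigma$. We have not proved a rate of convergence, and the constants of Corollary~\ref{cor:plane} need not be accurate at moderate activation rates.

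\subsection{Future work}

In the plane with $\alpha\ne2$ we have determined the order of $\beta^*$ but not the constant. This includes the planar signal-to-interference model, which needs $\alpha>2$. The proof of Theorem~\ref{thm:opt}(iii) applies at any $\alpha$ for which $\F$ has a unique minimizer, so what remains is a question about the Coulomb gas alone.

Our nodes compare each received signal with the threshold separately. If they compare the total received power instead, the activity process is in general not reversible. We expect the same limits in that case, but our method does not apply.

\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{pro:gamma}}

We use three standard properties of relative entropy with respect to $\Pi$: it is convex, lower semicontinuous, and superadditive over disjoint regions.

\emph{Part (i).} Tightness follows from \eqref{eq:moment}, and $S_{Q_L}(\{0\})\to0$ because $w_L(0)\to\infty$. Suppose that $Q_L\to P$. We treat the three terms of $\F$ separately. Superadditivity gives $\lfloor L/\ell\rfloor^dH(Q_L|_{[0,\ell)^d}|\Pi)\le H(Q_L|\Pi)$, and hence $\Ent(P)\le\liminf L^{-d}H(Q_L|\Pi)$. In the definition of $U$ we may replace the indicator of $\Box$ by a continuous bump function of integral one. Then $U$ is the expectation of a nonnegative lower semicontinuous function, and so $U(P)\le\liminf U(Q_L)$.

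Let $\chi$ be smooth, real, even and compactly supported, with $\chi^2<v$ everywhere. By \eqref{eq:adm} and compactness, $\chi^2\le w_L$ on $\frac{2\pi}L\Z^d$ for large $L$. Let $f$ be the Schwartz function with $\hat f=\chi$. Since the intensities are bounded, $\int f\dd\nu$ converges in distribution. Fatou's lemma gives
\[
\int\chi^2\dd S_P\le\liminf\int\chi^2\dd S_{Q_L}\le\liminf\int w_L\,\dd S_{Q_L}.
\]
It remains to let $\chi^2\to v$ pointwise.

\emph{Part (ii).} Let $\ell=L-L^{-2}$ and $\Lambda=[0,\ell)^d$. Sample $\omega$ from $P$, place $\omega\cap\Lambda$ on $T_L$, and apply a uniform translation. Call the resulting law $Q_L$. A fixed window falls inside one copy of $\Lambda$ with probability tending to one, so $Q_L\to P$. By convexity,
\[
H(Q_L|\Pi)\le\ell^d\,\Ent(P)+L^d-\ell^d .
\]
Pairs in the same copy of $\Lambda$ contribute at most $U(P)$ to $U(Q_L)$. Points in different copies are at least $L^{-2}$ apart, and $u(x)\le C(\ln L){\rm e}^{-|x|^2}$ at such distances. By \eqref{eq:moment}, these pairs contribute $O(L^{-1}\ln L)$.

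We turn to the spectral term. Since $P$ has intensity one,
\[
\E_{Q_L}|\hat\nu(q)|^2=\int|\hat 1_\Lambda(q-k)|^2S_P(\dd k)+|\hat1_{[0,L)^d\setminus\Lambda}(q)|^2 .
\]
By Parseval's identity and $w_L\le CL^d$, the last term contributes at most $C(L^d-\ell^d)=o(1)$ to $\int w_L\dd S_{Q_L}$. The first term contributes $\int W_L\,\dd S_P$, where
\[
W_L(k)=\sum_qw_L(q)\prod_{i=1}^dp(q_i-k_i),\qquad p(t)=\Big(\frac{2\sin(\ell t/2)}{Lt}\Big)^2 .
\]
Here $p(t)\le\min\{1,4(Lt)^{-2}\}$, and $\sum_{q\in\frac{2\pi}L\Z}p(q-t)=\ell/L$ by Parseval's identity. We show by dominated convergence that $\int W_L\dd S_P\to\int v\,\dd S_P$. Note that $|k|^{-d}$ is $S_P$-integrable near the origin because $\F(P)<\infty$, and that \eqref{eq:moment} controls $S_P$ at infinity.

Fix $k\ne0$, and assume by symmetry that $|k_1|=|k|_\infty$. The terms of $W_L(k)$ with $|q|_\infty\ge|k_1|/2$ add up to at most $C|k_1|^{-d}{\rm e}^{-k_1^2/16}$, which is integrable. Their sum tends to $v(k)$ by \eqref{eq:adm}, because the weights $\prod_ip(q_i-k_i)$ concentrate at $k$. Let $W'_L(k)$ be the sum of the other terms. In each of them $p(q_1-k_1)\le\min\{1,16(Lk_1)^{-2}\}$.

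For $d=1$, summing \eqref{eq:adm} over $|q|<|k|/2$ gives
\[
W_L'(k)\le C\min\{1,(Lk)^{-2}\}\,L\ln\big(2+L\min\{|k|,1\}\big).
\]
This tends to zero, and it is at most the integrable function $C\min\{|k|^{-1},k^{-2}\}$.

For $d=2$, summing \eqref{eq:adm} over $q_1$ gives $W'_L(k)\le Ck_1^{-2}B_L(k_2)$, where
\[
B_L(t)=\sum_{q\in\frac{2\pi}L\Z}p(q-t)\frac{{\rm e}^{-q^2/4}}{1+L|q|}
\le\min\Big\{1,\ \frac{{\rm e}^{-t^2/16}}{1+L|t|/2}+\frac{C\ln L}{(Lt)^2}\Big\}.
\]
The last bound comes from splitting the sum at $|q|=|t|/2$. Thus $W'_L(k)\to0$ off the axes. Moreover $W_L'(k)\le Ck_1^{-2}(1+k_2^2)^{-1}$, which is integrable on $\{|k_2|\le|k_1|\}$. This proves (ii).

\emph{Part (iii).} Up to a vanishing fraction of its volume, a large cube can be filled with disjoint translates of a given rotated cube. By superadditivity, $\Ent$ is therefore rotation invariant, and the supremum defining it is a limit as $\ell\to\infty$. The other terms of $\F$ are clearly rotation invariant.

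To see that $\inf\F<\infty$, place one uniform point in each cell of a uniformly translated copy of $\Z^d$. This process has $\Ent\le1$, pair correlation at most one, and spectral measure $(2\pi)^{-d}(1-|\hat1_\Box(k)|^2)\dd k$. Its free energy is finite.

If $d=2$ and $\F(P)<\infty$, then $S_P$ has no atom at $0$, and so it charges at most countably many lines through $0$. Some rotation of $P$ thus satisfies the hypothesis of (ii). In both dimensions we conclude that $\limsup(\inf\F_L)\le\inf\F$. Applying (i) to near-minimizers of $\F_L$ completes the proof.

\subsection{Proof of Proposition~\ref{pro:unique}}\label{sec:unique}

Let $g_L(x)=L^{-d}\sum_{q\ne0}\hat g(q){\rm e}^{{\rm i}q\cdot x}$. The periodic log gas $G_{L,N}$ is the law of $N$ points on $T_L$ with density proportional to $\exp(-\alpha\sum_{i<j}g_L(x_i-x_j))$. Fix a Lipschitz function $\xi\ge0$ of compact support, and define
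\[
f(\omega)=\exp\Big(-\sum_{x\in\omega}\xi(x)\Big),\qquad \Phi(\omega)=L^{-d}\int_{T_L}f(\omega-t)\,\dd t .
\]
The expectations of such functions $f$ determine the law of a point process.

\begin{proposition}\label{pro:conc}
Let $d=1$ or $\alpha=2$. For every $\varepsilon>0$ there is a $c>0$ such that
\[
G_{L,N}\big(|\Phi-\E_{P_\alpha}f|>\varepsilon\big)\le{\rm e}^{-cL^d}
\]
whenever $L$ is large enough and $N/L^d$ is close enough to one.
\end{proposition}

\begin{proof}
Under $G_{L,N}$ we have $\E\Phi=\E f$. It suffices to show that $G_{L,N}\to P_\alpha$ and that $\Phi$ is exponentially concentrated around its mean.

\emph{The line.} Here $g_L(x)=-\ln|2\sin(\pi x/L)|$, so $G_{L,N}$ is the circular ensemble with exponent $\alpha$. Scaled to unit intensity, this ensemble converges to ${\rm Sine}_\alpha$ \cite{KS09}; see \cite[Proposition 2.9]{DHLM} for the statement in this form. For concentration we use convexity in the gaps, which also underlies \cite{EHL21}, together with Maurey's argument \cite{Ma91}.

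The successive gaps $a=(a_1,\dots,a_N)$ have density proportional to ${\rm e}^{-\alpha\mathcal H(a)}$ on the simplex $\sum a_i=L$, where
\[
\mathcal H(a)=-\sum_{i<j}\ln\sin\big(\pi(a_i+\dots+a_{j-1})/L\big).
\]
Every term is convex. The $N$ terms of neighboring points are $-\ln\sin(\pi a_i/L)$, and their second derivatives are at least $a_i^{-2}$. So $\mathcal H(a)+\sum_i\ln a_i$ is convex. For two gap vectors $a,b$ and $\delta_i=(a_i-b_i)/(a_i+b_i)$, this yields
\begin{equation}\label{eq:mid}
\frac{\mathcal H(a)+\mathcal H(b)}2-\mathcal H\Big(\frac{a+b}2\Big)\ge-\frac12\sum_i\ln(1-\delta_i^2)\ge\frac12\sum_i\delta_i^2 .
\end{equation}

We may assume that $\xi$ is supported in $[0,K]$. In $L(1-\Phi)=\int(1-f(\omega-t))\dd t$, retain only the first $M$ points to the right of $t$. This affects a set of $t$ of measure at most $KN/M$. With cyclic indices, the integral becomes
\[
\sum_{i=1}^N\int_0^{\min\{a_{i-1},K\}}\Big(1-\exp\Big(-\sum_{j=0}^{M-1}\xi(s+a_i+\dots+a_{i+j-1})\Big)\Big)\dd s .
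\]
Each summand is a Lipschitz function of $M$ consecutive variables $\min\{a_l,K\}$. Since $|\min\{a_l,K\}-\min\{b_l,K\}|\le2K|\delta_l|$, we obtain
\[
|\Phi(a)-\Phi(b)|\le\frac{C}{M}+C_M\Big(\frac1N\sum_i\delta_i^2\Big)^{1/2}.
\]
Choosing $M$ large, we see that $|\Phi(a)-\Phi(b)|\ge\varepsilon$ forces $\sum_i\delta_i^2\ge cN$. By \eqref{eq:mid} and the Pr\'ekopa--Leindler inequality,
\[
G_{L,N}(\Phi\le s)\,G_{L,N}(\Phi\ge s+\varepsilon)\le{\rm e}^{-\alpha cN}\qquad\text{for all }s .
\]
So $\Phi$ is exponentially concentrated around its median and, being bounded, around its mean.

\emph{The plane.} We use the known determinantal structure of the doubly periodic gas at $\alpha=2$ \cite{HR85,Fo06}, and recall the argument. After a dilation by a factor tending to one, we may assume that $N=L^2$. For $z=x+{\rm i}y$ and $j=1,\dots,N$, let
\[
s_j(z)=\sum_{n\equiv j\ ({\rm mod}\ N)}\exp\big(2\pi{\rm i}nx/L-\pi(y+n/L)^2\big).
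\]
These functions are orthogonal on $[0,L)^2$, with squared norm $L/\sqrt2$. Any nonzero linear combination $s$ is ${\rm e}^{-\pi y^2}$ times an entire function, and satisfies $s(z+L)=s(z)$ and $s(z+{\rm i}L)={\rm e}^{-2\pi{\rm i}Lx}s(z)$. Hence $|s|$ is periodic and $\Delta\ln|s|=2\pi(\sum_\zeta\delta_\zeta-1)$, where $\zeta$ runs over the zeros of $s$. It follows that $s$ has $N$ zeros on $T_L$ and that $\ln|s(z)|=-\sum_\zeta g_L(z-\zeta)+{\rm const}$. The ratio of two such combinations is an elliptic function, so the sum $b\in T_L$ of the zeros does not depend on $s$. Applying this in each variable of a determinant gives
\[
\big|\det[s_j(z_l)]\big|^2={\rm const}\cdot\exp\Big(-2\sum_{i<j}g_L(z_i-z_j)-2g_L\Big(\sum_lz_l-b\Big)\Big).
\]
The left-hand side defines the determinantal process with projection kernel $K_L(z,z')=\frac{\sqrt2}L\sum_js_j(z)\overline{s_j(z')}$. A uniform translation averages out the last factor, and so turns this process into $G_{L,N}$. The process is already invariant under $L^{-1}\Z^2$, so a translation of size $O(1/L)$ suffices.

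Expand $K_L$ as a double sum over $n\equiv n'$. For bounded $z,z'$ the terms with $n\ne n'$ are negligible, and those with $n=n'$ form a Riemann sum. Locally uniformly,
\[
K_L(z,z')\to\sqrt2\int_\R{\rm e}^{2\pi{\rm i}t(x-x')-\pi(y+t)^2-\pi(y'+t)^2}\dd t={\rm e}^{-\frac\pi2|z-z'|^2-\pi{\rm i}(x-x')(y+y')}.
\]
This is the Ginibre kernel multiplied by ${\rm e}^{-\pi{\rm i}xy}{\rm e}^{\pi{\rm i}x'y'}$, a factor that does not change determinants. Thus $G_{L,N}\to P_2$.

Pemantle and Peres \cite[Theorem 3.5]{PP14} proved the following. If a determinantal process with Hermitian kernel has a finite mean number $N$ of points, and $Y$ changes by at most one when a point is added or removed, then
\[
\Prob(|Y-\E Y|\ge a)\le5\exp\Big(-\frac{a^2}{16(a+2N)}\Big).
\]
This applies to $Y=L^2\Phi/C$. As $\Phi$ is translation invariant, it has the same law under the determinantal process as under $G_{L,N}$. Taking $a$ proportional to $L^2$ finishes the proof.
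\end{proof}

We can now prove Proposition~\ref{pro:unique}. Take the admissible weights $w_L(q)=v(q)$ for $q\ne0$ and $w_L(0)=L^d$. By \eqref{eq:torus}, $L^d\F_L(Q)=H(Q|\Pi)+\E_Q\mathcal E$ for a nonnegative energy $\mathcal E(\omega)$. Since $\hat u+v=\hat g$, this energy is $\alpha\sum_{i<j}g_L(x_i-x_j)$ plus a function of $N$. Let $G_L$ be the law proportional to ${\rm e}^{-\mathcal E}\Pi$. Then $G_L(\cdot|N)=G_{L,N}$ and
\[
\F_L(Q)-\inf\F_L=L^{-d}H(Q|G_L).
\]

Let $P$ minimize $\F$. The Ginibre process is isotropic, so for $d=2$ we may rotate $P$ and assume that Proposition~\ref{pro:gamma}(ii) applies. We obtain $Q_L\to P$ with $H(Q_L|G_L)=o(L^d)$, under which $N/L^d\to1$ in probability. By the chain rule, the $Q_L$-average of $H(Q_L(\cdot|N)\,|\,G_{L,N})$ is also $o(L^d)$. The entropy inequality $Q(B)\le(H(Q|G)+\ln2)/\ln(1/G(B))$ and Proposition~\ref{pro:conc} now show that $\Phi\to\E_{P_\alpha}f$ in $Q_L$-probability. Therefore
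\[
\E_Pf=\lim\E_{Q_L}f=\lim\E_{Q_L}\Phi=\E_{P_\alpha}f ,
\]
and $P=P_\alpha$.

\subsection{Proof of Theorem~\ref{thm:opt}}

We first show that close pairs of active nodes do not disappear in the limit.

\begin{proposition}\label{pro:close}
For the dilated processes of Theorem~\ref{thm:limit} and any fixed cube $B'$, we have $\liminf\Prob(\omega(B')\ge2)>0$.
\end{proposition}

\begin{proof}
Pass to a convergent subsequence. The limit has infinitely many points, so there is a larger concentric cube $B$ with $\Prob(\omega(B)\ge2)\ge3/4$ eventually. Recall that $\phi_R=\alpha(u+\psi)$ and that $\F_L(\pi_L)$ is bounded.

A stationary field $Y$ with spectral measure $\Sigma$ satisfies $\E\sup_B|Y|^2\le C\int(1+|k|)^{d+\gamma}\Sigma(\dd k)$. This is the Sobolev inequality of order $(d+\gamma)/2$, applied to $Y$ times a smooth cutoff. Up to a constant, the field $X(x)=\sum_{y\in\omega}\psi^L(x-y)$ has spectral measure $\hat\psi^2S_{\pi_L}$. We apply the inequality to the part of $X$ with frequencies $|k|>1$, and to the gradient of the remaining part. This gives
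\[
\E\sup_{x,x'\in B}|X(x)-X(x')|^2\le C\int_{|k|\le1}|k|^2\hat\psi^2\,\dd S_{\pi_L}+C\int_{|k|>1}|k|^{d+\gamma}\hat\psi^2\,\dd S_{\pi_L}.
\]
By \eqref{eq:vR}, \eqref{eq:rR} and the boundedness of $r_R$, the two integrands are at most $C(1+v_R)$ and $C|k|^{-d-\gamma}$. So the right-hand side is bounded. By \eqref{eq:psi}, the points in $B$ contribute at most $C\omega(B)$ to the oscillation of $X$ on $B$.

Hence, for some $M$, the following three statements hold together with probability at least $1/2$:
\begin{itemize}
\item the number $n=\omega(B)$ lies in $[2,M]$;
\item the function $\sum_{y\in\omega\setminus B}\psi^L(\cdot-y)$ oscillates by at most $M$ on $B$;
\item the function $\sum_{y\in\omega\setminus B}u^L(\cdot-y)$ is at most $M$ on $B'$.
\end{itemize}
Condition on such $n$ and $\omega\setminus B$. By \eqref{eq:psi}, the $\psi$-part of the energy varies by a bounded amount over $B^n$. The $u$-part involving the $n$ points is nonnegative on $B^n$ and has bounded average over $(B')^n$. By Jensen's inequality, the conditional probability that all $n$ points lie in $B'$ is bounded away from zero.
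\end{proof}

We return to the original units. By \eqref{eq:h} there is a fixed cube $B_0$ within which any active node spoils the transmission of any other with probability at least $h(r_0)$. By \eqref{eq:theta} and translation invariance,
\begin{equation}\label{eq:crowd}
\theta_L(\beta,\sigma)\le|B_0|^{-1}\sum_{n\ge1}n(1-h(r_0))^{n-1}\,\Prob(\omega(B_0)=n).
\end{equation}
So the throughput is bounded, and it tends to zero if $\omega(B_0)\to\infty$ in probability. Consider any choice of $\beta\le L$ as $\sigma\to\infty$. After passing to a subsequence, either $\sigma\beta^d$ is bounded or $\sigma\beta^d\to\infty$. In the second case we may also assume that $\rho\to\rho_0\in[0,\infty]$ and that the dilated process converges to a minimizer $P$. This leaves four cases.

\emph{Case 1: $\sigma\beta^d$ is bounded.} By \eqref{eq:gnz} the density of active nodes is at most $\sigma$, so $\E V(x)\le I\sigma\beta^d$ is bounded. Jensen's inequality shows that $Y=\sigma\int_{B_0}{\rm e}^{-V(x)}\dd x\to\infty$ in probability. Again by \eqref{eq:gnz},
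\[
\E\big[Y1_{\{\omega(B_0)=n\}}\big]=(n+1)\Prob(\omega(B_0)=n+1)\le n+1 .
\]
Thus $\Prob(\omega(B_0)=n)\to0$ for each $n$, and $\theta_L\to0$.

\emph{Case 2: $\rho_0=\infty$.} The dilated image of $B_0$ grows without bound, and $P$ has infinitely many points. So $\omega(B_0)\to\infty$ in probability, and $\theta_L\to0$.

\emph{Case 3: $\rho_0=0$.} Here $\theta_L\le\E N/L^d\sim\rho\to0$.

\emph{Case 4: $0<\rho_0<\infty$.} We claim that $\theta_L\to\Theta_P(\rho_0)$. After dilation, \eqref{eq:theta} takes the form \eqref{eq:Theta}, with the product restricted to one period. Restrict it further to $|y-x|\le K$. By \eqref{eq:moment}, this changes the expectation by at most $C\sum_{j\in\Z^d,|j|\ge K/2}h(c|j|)$ for large $K$. The same bound holds under $P$, and it tends to zero as $K\to\infty$ by \eqref{eq:h}. The truncated sum is at most $\omega(\Box)$, so it is uniformly integrable. It converges in distribution, because $h$ has only countably many discontinuities and $P$, having finite entropy, is locally absolutely continuous with respect to $\Pi$. This proves the claim.

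By \eqref{eq:rho}, Case 4 occurs exactly when $\beta^d/\ln\sigma\to1/(I\rho_0)$, since either condition implies $\ln(\sigma\beta^d)\sim\ln\sigma$. Part~(i) follows.

Next we show that there is a $\rho_1>0$ such that $\Theta_P(\rho_1)\ge\rho_1/2$ for all minimizers $P$. We have
\[
1-\frac{\Theta_P(\rho)}\rho\le\E_P\sum_{x\in\omega\cap\Box}\ \sum_{y\in\omega\setminus x}h(|\rho^{-1/d}(y-x)-me|),
\]
and $U(P)\le\min\F/\alpha$. Pairs with $|y-x|<\delta$ contribute at most $2U(P)/\min_{|x|\le\delta}u(x)$, which is below $1/4$ for small $\delta$. For fixed $\delta$, the contribution of the other pairs tends to zero as $\rho\to0$, uniformly in $P$, by \eqref{eq:h} and \eqref{eq:moment}. This gives $\rho_1$.

The range with $\beta^d=\ln\sigma/(I\rho_1)$ is eventually smaller than $L$. Hence $\liminf\theta_L(\beta^*,\sigma)\ge\rho_1/2$, and only Case 4 can occur along subsequences of $\beta^*$. So $(\beta^*)^d/\ln\sigma$ stays bounded away from $0$ and $\infty$. The dilated image of $B_0$ then contains a cube of fixed size. By Proposition~\ref{pro:close}, the rate of collisions per unit volume is bounded away from zero, while the rate $\E N/L^d$ of all transmissions is bounded. This proves part~(ii).

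Finally, if $d=1$ or $\alpha=2$, then $P=P_\alpha$ in Case 4, which is the first statement of part~(iii). It implies that $\liminf\theta_L(\beta^*,\sigma)\ge\sup_\rho\Theta(\rho)$. Along any subsequence on which $\ln\sigma/(I(\beta^*)^d)\to\rho_0$, we also have $\theta_L(\beta^*,\sigma)\to\Theta(\rho_0)$. So $\rho_0$ maximizes $\Theta$, and the optimal throughput converges to $\max\Theta$.

\begin{thebibliography}{99}

\bibitem{BB09}
F.~Baccelli and B.~B{\l}aszczyszyn.
\newblock {\em Stochastic Geometry and Wireless Networks, Volume II: Applications}.
\newblock Now Publishers, 2009.

\bibitem{BoKe80}
R.R. Boorstyn and A.~Kershenbaum.
\newblock Throughput analysis of multihop packet radio.
\newblock In {\em Proc. of ICC}, 1980.

\bibitem{BL26}
J.~Boursier and T.~Lebl\'e.
\newblock Existence of a fluid phase for the two-dimensional one-component plasma.
\newblock arXiv:2611.17174, 2026.

\bibitem{DVJ}
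D.J. Daley and D.~Vere-Jones.
\newblock {\em An Introduction to the Theory of Point Processes, Volume I}.
\newblock Springer, second edition, 2003.

\bibitem{DZH15}
N.~Deng, W.~Zhou, and M.~Haenggi.
\newblock The Ginibre point process as a model for wireless networks with repulsion.
\newblock {\em IEEE Transactions on Wireless Communications}, 14, 2015.

\bibitem{DHLM}
D.~Dereudre, A.~Hardy, T.~Lebl\'e, and M.~Ma\"ida.
\newblock DLR equations and rigidity for the Sine-beta process.
\newblock {\em Communications on Pure and Applied Mathematics}, 74, 2021. arXiv:1809.03989.

\bibitem{EH12}
H.~ElSawy and E.~Hossain.
\newblock Modeling random CSMA wireless networks in general fading environments.
\newblock In {\em Proc. of ICC}, 2012.

\bibitem{EHL21}
M.~Erbar, M.~Huesmann, and T.~Lebl\'e.
\newblock The one-dimensional log-gas free energy has a unique minimizer.
\newblock {\em Communications on Pure and Applied Mathematics}, 74, 2021.

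\bibitem{Fo06}
P.J. Forrester.
\newblock Particles in a magnetic field and plasma analogies: doubly periodic boundary conditions.
\newblock {\em Journal of Physics A}, 39, 2006.

\bibitem{GV14}
F.~G\"otze and M.~Venker.
\newblock Local universality of repulsive particle systems and random matrices.
\newblock {\em Annals of Probability}, 42, 2014. arXiv:1205.0671.

\bibitem{HR85}
F.D.M. Haldane and E.H. Rezayi.
\newblock Periodic Laughlin--Jastrow wave functions for the fractional quantized Hall effect.
\newblock {\em Physical Review B}, 31, 1985.

\bibitem{HKPV}
J.B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag.
\newblock {\em Zeros of Gaussian Analytic Functions and Determinantal Point Processes}.
\newblock American Mathematical Society, 2009.

\bibitem{HL24}
M.~Huesmann and T.~Lebl\'e.
\newblock The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes.
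\newblock Preprint, 2024.

\bibitem{KS09}
R.~Killip and M.~Stoiciu.
\newblock Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles.
\newblock {\em Duke Mathematical Journal}, 146, 2009.

\bibitem{LS17}
T.~Lebl\'e and S.~Serfaty.
\newblock Large deviation principle for empirical fields of log and Riesz gases.
\newblock {\em Inventiones Mathematicae}, 210, 2017.

\bibitem{Le22}
M.~Lewin.
\newblock Coulomb and Riesz gases: the known and the unknown.
\newblock {\em Journal of Mathematical Physics}, 63, 2022.

\bibitem{Ma91}
B.~Maurey.
\newblock Some deviation inequalities.
\newblock {\em Geometric and Functional Analysis}, 1, 1991.

\bibitem{MS14}
N.~Miyoshi and T.~Shirai.
\newblock A cellular network model with Ginibre configured base stations.
\newblock {\em Advances in Applied Probability}, 46, 2014.

\bibitem{NBK07}
H.Q. Nguyen, F.~Baccelli, and D.~Kofman.
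\newblock A stochastic geometry analysis of dense IEEE 802.11 networks.
\newblock In {\em Proc. of INFOCOM}, 2007.

\bibitem{PP14}
R.~Pemantle and Y.~Peres.
\newblock Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures.
\newblock {\em Combinatorics, Probability and Computing}, 23, 2014. arXiv:1108.0687.

\bibitem{ToKl75}
F.A. Tobagi and L.~Kleinrock.
\newblock Packet switching in radio channels: part II.
\newblock {\em IEEE Transactions on Communications}, 23(12):1417--1433, 1975.

\bibitem{TL14}
G.L. Torrisi and E.~Leonardi.
\newblock Large deviations of the interference in the Ginibre network model.
\newblock {\em Stochastic Systems}, 4, 2014.

\bibitem{VV09}
B.~Valk\'o and B.~Vir\'ag.
\newblock Continuum limits of random matrices and the Brownian carousel.
\newblock {\em Inventiones Mathematicae}, 177(3):463--508, 2009.

\bibitem{VJL}
P.M. van~de Ven, A.J.E.M. Janssen, and J.S.H. van Leeuwaarden.
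\newblock Optimal tradeoff between exposed and hidden nodes in large wireless networks.
\newblock arXiv:1004.1058, 2010. Journal version: Balancing exposed and hidden nodes in linear wireless networks, {\em IEEE/ACM Transactions on Networking}, 22:1429--1443, 2014.

\bibitem{Ve13}
M.~Venker.
\newblock Particle systems with repulsion exponent $\beta$ and random matrices.
\newblock {\em Electronic Communications in Probability}, 18, 2013. arXiv:1209.3178.

\end{thebibliography}
\end{document}
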